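# Rank, Width and Accuracy of Neural Networks with Matrix Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one hidden layer of $N$ matrix-input neurons of rank $r$ can replace an ordinary perceptron with normalized weights. On the Frobenius unit ball the worst-case uniform error has the exact order $1/(r\sqrt{\log N})+1/r^2$, with absolute constants. This holds when $r\leqslant n/16$ and $N$ exceeds a fixed power of $n$, the smaller side of the input matrix. The lower bound allows arbitrary weights and arbitrary continuous activation functions.

**Keywords:** neural networks, matrix inputs, low rank, ridge functions, approximation rates.

## 1. Introduction and Motivation

An ordinary neuron needs $mn$ weights to read an $m\times n$ image or a window of a multivariate time series. Daniušis and Vaitkus (2008) replaced its linear form by $\mathbf u^TX\mathbf v$, which needs $m+n$ weights. Related layers were later used in deep networks (Gao *et al.*, 2016). Daniušis and Vaitkus also proved that one hidden layer of such neurons is not a universal approximator. Their argument still applies if each neuron adds up $r<\min(m,n)$ bilinear forms. It does not say how much is lost, and so it leaves two questions:

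- Which rank $r$ is needed to reproduce an ordinary perceptron with error $\epsilon$?
- How many neurons of that rank are needed?

The density theory for restricted directions (Lin and Pinkus, 1993) is qualitative. The rates of Barron (1993), Maiorov (1999) and Geuchen *et al.* (2024) allow all directions. The upper bounds of Cholaquidis (2026) for restricted projections need a Remez inequality, which fails for low-rank matrices. Chen *et al.* (2026) restrict the rank of a whole layer, which is a different constraint.

Truncating the weight matrices does not work. For example, the best rank-100 approximation of the $1000\times1000$ identity matrix has relative error about $0.95$. Randomized trace estimation (Hutchinson, 1989; Meyer *et al.*, 2021) does better and leads to the error $O(1/r)$, as we explain in Section 5.

We answer both questions up to absolute constants. Rank of order $1/\epsilon$ suffices with polynomially many neurons. The rank can be lowered to order $1/\sqrt\epsilon$ and no further. In between, the number of neurons must be exponential in $1/(r\epsilon)^2$, and this many also suffice, up to a polynomial in the dimension.

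## 2. The Model

Let $m\geqslant n\geqslant2$. We write $\langle A,X\rangle=\operatorname{tr}A^TX$, $\|X\|=\langle X,X\rangle^{1/2}$ and $K=\{X\in\mathbb R^{m\times n}:\|X\|\leqslant1\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let $\mathcal M(r,N)$ be the set of networks

$$\hat y(X)=\sum_{j=1}^N\alpha_j\,\sigma\Big(\sum_{l=1}^r\mathbf u_{j,l}^TX\mathbf v_{j,l}+b_j\Big),\qquad\sigma(t)=\max(t,0).\tag{1}$$

Thus every neuron has a weight matrix of rank at most $r$. The case $r=1$ is the model of Daniušis and Vaitkus.

The targets form the set $\mathcal B$ of all finite sums

$$f(X)=\sum_ja_jg_j\big(\langle W_j,X\rangle\big),\qquad\sum_j|a_j|\leqslant1,\quad\|W_j\|\leqslant1,\tag{2}$$

where each $g_j$ is 1-Lipschitz and $g_j(0)=0$. The number of terms and the ranks of the $W_j$ are unrestricted. Up to additive constants, $\mathcal B$ contains the normalized one-hidden-layer perceptrons, and its closure contains the unit ball of Barron's (1993) class. Put

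$$E(r,N)=\sup_{f\in\mathcal B}\ \inf_{\hat y\in\mathcal M(r,N)}\ \sup_{X\in K}|f(X)-\hat y(X)|.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $1\leqslant r\leqslant n/16$ and $N\geqslant n^C$,*

$$c\Big(\frac1{r\sqrt{\log N}}+\frac1{r^2}\Big)\leqslant E(r,N)\leqslant C\Big(\frac1{r\sqrt{\log N}}+\frac1{r^2}\Big).\tag{3}$$

*The upper bound holds for all $r\leqslant n$. The lower bound holds for all $N\geqslant2$, already for a target consisting of one ordinary neuron.*

Section 3 constructs the weights, and Section 4 proves the two bounds.

## 3. Parameter Construction

The main task is to approximate $e^{i\operatorname{tr}Y}$ by exponentials with low-rank frequencies. We must also control the total size of the coefficients, since it determines the number of neurons.

### 3.1. *Gaussian Formulas*

Throughout this section $Y$ is a real symmetric matrix of any size. For real $s$ and independent standard Gaussian vectors $\xi,\xi'$, put

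$$h_s(Y)=\det(I-isY)^{-1}=\mathbb E\exp\big(\tfrac{is}2(\xi^TY\xi+\xi'^TY\xi')\big).\tag{4}$$

A *formula of order $k$ and mass $T$* is a function

$$F(Y)=\int h_{s_1}(Y)\cdots h_{s_k}(Y)\,d\nu(s),$$

where $\nu$ is a complex measure on $[-1,1]^k$, independent of $Y$, of total variation at most $T$. Let $\mathcal F(k,T)$ be the set of these functions.

Since $h_0=1$, the order can always be increased. In a sum of formulas the masses add. In a product the orders add and the masses multiply. Complex conjugation and the substitution $Y\mapsto\theta Y$, $-1\leqslant\theta\leqslant1$, preserve $\mathcal F(k,T)$.

The simplest example is $G_k=h_{1/k}^k\in\mathcal F(k,1)$. It equals $\mathbb Ee^{i\zeta}$, where $\zeta$ has mean $\operatorname{tr}Y$ and variance $\|Y\|^2/k$. Hence

$$|G_k(Y)-e^{i\operatorname{tr}Y}|\leqslant\|Y\|^2/(2k).\tag{5}$$

This is useful for $\|Y\|$ up to about $\sqrt k$. We will show that mass $e^{CL}$ enlarges the range by the factor $\sqrt L$.

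**Theorem 2.** *For all integers $p\geqslant1$ and $1\leqslant L\leqslant p^2$ there is $F\in\mathcal F(Cp,e^{CL})$ such that*

$$|F(Y)-e^{i\operatorname{tr}Y}|\leqslant e^{-\min(L,\sqrt p)}\qquad\text{whenever }\|Y\|\leqslant c\sqrt{pL}.$$

We need the following standard form of analytic extrapolation.

PROPOSITION 1. Let $\mathcal U\subset\mathbb C$ be a bounded simply connected domain, $\mathcal I\subset\mathcal U$ a closed segment of positive length, and $t_0\in\mathcal U\setminus\mathcal I$. For every $M\geqslant1$ there are finitely many $t_j\in\mathcal I$ and $\lambda_j\in\mathbb C$ such that $\sum|\lambda_j|\leqslant e^{CM}$ and

$$\Big|u(t_0)-\sum_j\lambda_ju(t_j)\Big|\leqslant e^{-M}\sup_{\mathcal U}|u|$$

for all bounded holomorphic $u$. Here the constants depend on $\mathcal U,\mathcal I,t_0$.

*Proof.* Map $\mathcal U$ conformally onto the unit disc, sending $t_0$ to $0$. The images $a_1,\dots,a_J$ of $J$ equally spaced points of $\mathcal I$ satisfy $|a_j|\leqslant\beta<1$ and $|a_j-a_l|\geqslant c|j-l|/J$. Let $B$ be the Blaschke product with these zeros. Integrating $u(a)B(0)/(aB(a))$ over circles of radius tending to 1 gives

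$$\Big|u(0)+\sum_j\frac{B(0)}{a_jB'(a_j)}u(a_j)\Big|\leqslant\beta^J\sup|u|.$$

Here $|B(0)/a_j|\leqslant1$ and $|B'(a_j)|\geqslant(c/2J)^{J-1}(j-1)!\,(J-j)!\geqslant e^{-CJ}$. Take $J$ of order $M$. ∎

### 3.2. *A Toeplitz Determinant*

We first treat the largest range, $L=p^2$. The determinant below is suggested by Gessel's (1990) identity for sums of Schur functions with a bounded number of rows. Identity (10) is a variant of the formula of Geronimo and Case (1979) and Borodin and Okounkov (2000).

PROPOSITION 2. For every integer $k\geqslant2$ there is $F\in\mathcal F(6k,e^{Ck^2})$ such that $|F(Y)-e^{i\operatorname{tr}Y}|\leqslant e^{-3k}$ whenever $\|Y\|\leqslant ck^{3/2}$.

*Proof. Step 1: reduction to trace zero.* Let $S=\{w:|\operatorname{Im}w|\leqslant(1+|\operatorname{Re}w|)/2\}$. On this star-shaped set

$$\operatorname{Re}w^2\geqslant(|w|^2-2)/3,\tag{6}$$

and so $|4^l+w^2|\geqslant(4^l+|w|^2)/3$ for $l\geqslant0$. Define a holomorphic function near $S$ by

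$$\psi(0)=0,\qquad\psi'(w)=\frac w{1+w^2}+i\sum_{l\geqslant0}\frac{w^2}{4^l+w^2}.$$

Then $|\psi'(w)|\leqslant C\log(2+|w|)$ on $S$, and $\operatorname{Re}\psi(x)=\frac12\log(1+x^2)$ for real $x$. Therefore we can fix an absolute $\eta\in(0,1/2)$ such that $\operatorname{Re}\psi\geqslant-1$ for $|\operatorname{Im}w|\leqslant\eta$, and $|\psi|\leqslant1$ for $|w|\leqslant\eta$.

Comparing logarithmic derivatives shows that, for real $y$,

$$e^{\psi(y)+2\psi(-y/2)}=e^{iy}(1-iy)(1+y^2/4).$$

Let $Z$ be block diagonal with blocks $Y/k$, $-Y/(2k)$, $-Y/(2k)$, padded with zeros to a size $\ell>k$. Then $\operatorname{tr}Z=0$ and

$$e^{i\operatorname{tr}Y}=e^{k\operatorname{tr}\psi(Z)}H(Y),\qquad H=(h_{1/k}\,h_{1/(2k)}\,h_{-1/(2k)})^k\in\mathcal F(3k,1).\tag{7}$$

Choose $c$ so that $\|Z\|^2\leqslant\gamma k$, where $\gamma=\eta^2e^{-16}$. Put $D(w)=\det(I-Z/w)$. For real $z$ we have

$$|(1-z/w)e^{z/w}|\leqslant e^{z^2/(2|w|^2)},\qquad-\log(1-z/w)-z/w=\int_0^z\frac{x\,dx}{w(w-x)}.\tag{8}$$

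Since $\operatorname{tr}Z=0$, it follows that

$$\log|D(w)|\leqslant\frac{\gamma k}{2|w|^2},\qquad-\log|D(w)|\leqslant\frac{\gamma k}{2|\operatorname{Im}w|^2}.\tag{9}$$

For $t\in\mathbb C$ let $f_t(w)=e^{k\psi(w)-ktw^2}$ and

$$\tau(t)=\det\Big(\frac1{2\pi i}\oint_\Gamma\frac{f_t(w)\,w^{j-l-1}}{D(w)}\,dw\Big)_{j,l=1}^k,$$

where $\Gamma\subset S$ is a simple contour around $0$ and the eigenvalues of $Z$. The function $\tau$ is entire. We will show that $\tau(0)$ is close both to $e^{k\operatorname{tr}\psi(Z)}$ and to a formula.

*Step 2: the value $\tau(0)$.* Write $f=f_0$. A function $\phi$ holomorphic near $\Gamma$ splits as $\phi_++\phi_-$, where $\phi_+$ is holomorphic inside $\Gamma$, and $\phi_-$ is holomorphic outside and vanishes at infinity. On the span of $w^{-1},\dots,w^{-\ell}$ define

$$M_f\phi=D\cdot(f\phi/D)_-.$$

By Hermite's interpolation formula, $w^\ell M_f\phi$ is the remainder of $fw^\ell\phi$ modulo the characteristic polynomial $w^\ell D$. Hence $\det M_f=e^{k\operatorname{tr}\psi(Z)}$ and $M_f^{-1}=M_{1/f}$. Multiplication by $D=\sum_{a\geqslant0}d_aw^{-a}$ is triangular with unit diagonal, so the leading $k\times k$ minor of $M_f$ is $\tau(0)$.

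Now expand

$$M_{1/f}\phi=\phi/f-D\cdot(\phi/(fD))_+$$

at $0$, and let $Q$ keep only the powers $w^{-j}$ with $j>k$. The block of $M_{1/f}$ on $w^{-k-1},\dots,w^{-\ell}$ equals $U^{-1}-B$, where $U\phi=Q(f\phi)$ and

$$B_{jl}=\sum_{a\geqslant0}d_{j+a}b_{l+a},\qquad b_a=\frac1{2\pi i}\oint_\Gamma\frac{w^{-a-1}}{f(w)D(w)}\,dw.$$

The matrix $U$ is triangular with unit diagonal. Jacobi's identity for complementary minors gives

$$\tau(0)=e^{k\operatorname{tr}\psi(Z)}\det(I-UB).\tag{10}$$

Cauchy's estimate on $|w|=\eta e^{-8}$ and (9) give $|d_a|\leqslant e^k(\eta e^{-8})^a$. For $a\geqslant1$ we can move the contour defining $b_a$ to the lines $\operatorname{Im}w=\pm\eta$, because $|1/f|\leqslant e^k$ between them and $D\to1$ at infinity. With (9) this gives $|b_a|\leqslant e^{2k}\eta^{-a}$.

Pass to the basis $(\eta e^{-4}/w)^j$. In this basis the absolute values of the entries of $B$ sum to at most

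$$e^{3k}\sum_{j,l>k}\ \sum_{a\geqslant0}e^{-4(j+a)-4(l+a)}\leqslant\tfrac12e^{-5k}.$$

Since $|f|\leqslant e^k$ on $|w|\leqslant\eta$, every column of $U$ has absolute sum at most $2e^k$. So the entries of $UB$ have absolute sum at most $e^{-4k}$. Expanding in principal minors, we obtain

$$|\det(I-UB)-1|\leqslant\exp(e^{-4k})-1\leqslant2e^{-4k}.\tag{11}$$

*Step 3: $|\tau(t)|\leqslant e^{Ck^2}$ for $|t|\leqslant3$.* Order the eigenvalues of $Z$ so that $|z_1|\geqslant|z_2|\geqslant\dots$. Fix $j\leqslant k$ and put $\rho_j=\max(1,|z_j|)$. For $x\in[2\rho_j,3\rho_j]$ let $\Gamma_x$ be the boundary of $S\cap\{|\operatorname{Re}w|\leqslant x\}$. On it $1/2\leqslant|w|\leqslant6\rho_j$.

We claim that $|1/D|\leqslant e^{Ck}$ on $\Gamma_x$ for some $x$. On the slanted sides this follows from (9). On the vertical sides we sum $-\operatorname{Re}(\log(1-z/w)+z/w)$ over the eigenvalues $z$. By (8), an eigenvalue with $|z|\leqslant1$ contributes at most $z^2$. There are at most $k$ others, and each contributes at most

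$$z^2+\log^+\frac{6\rho_j}{\big|x-|z|\big|}.$$

The mean of this logarithm over $x\in[2\rho_j,3\rho_j]$ is at most $C$, which proves the claim.

At most $j-1$ eigenvalues, counted with multiplicity, lie outside $\Gamma_x$. The residue at a nonzero pole $z$ of order $\mu$ contributes a matrix of rank at most $\mu$, since its columns are combinations of the vector $(w,\dots,w^k)$ and its first $\mu-1$ derivatives at $z$. So replacing $\Gamma$ by $\Gamma_x$ changes the matrix defining $\tau(t)$ by a matrix of rank less than $j$.

After this replacement all entries are at most $e^{Ck\rho_j^2}$ in modulus. Hence the $j$-th singular value of the original matrix is at most $e^{Ck\rho_j^2}$. The bound on $\tau$ follows because $\sum_{j\leqslant k}\rho_j^2\leqslant2k$.

*Step 4: conversion to a formula.* For $t\in[1,2]$, (6) gives $|f_t(w)|\leqslant e^{Ck-k|w|^2/4}$ on $S$. We can therefore replace $\Gamma$ by $\partial S$. Expanding the determinant, we get

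$$\tau(t)=\int_{(\partial S)^k}\prod_{j=1}^kD(w_j)^{-1}\,d\mu_t(w),$$

where $\mu_t$ does not depend on $Z$ and has total variation at most $k!\,(e^{Ck})^k$.

Apply Proposition 1 to $\tau$ on the disc $|t|<3$, with $\mathcal I=[1,2]$, $t_0=0$ and $M$ a large multiple of $k^2$. We obtain a measure $\mu$, independent of $Z$ and of total variation at most $e^{Ck^2}$, such that

$$\Big|\tau(0)-\int\prod_jD(w_j)^{-1}\,d\mu(w)\Big|\leqslant e^{-4k}.$$

Next put $w_j(\theta)=i(\theta\operatorname{Re}w_j+\operatorname{Im}w_j)$, so that $w_j(-i)=w_j$. On the rectangle $|\operatorname{Re}\theta|<1/4$, $|\operatorname{Im}\theta|<2$ we have $|\operatorname{Im}w_j(\theta)|\geqslant1/2$. By (9), $\prod_jD(w_j(\theta))^{-1}$ is holomorphic there and bounded by $e^{2k^2}$. For real $\theta$ the number $w_j(\theta)$ is imaginary, and

$$D(w_j(\theta))^{-1}=h_{s/k}(Y)\,h_{-s/(2k)}(Y)^2,\qquad s=-1/\operatorname{Im}w_j(\theta)\in[-2,2].$$

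Apply Proposition 1 on this rectangle, with $\mathcal I=[-1/8,1/8]$, $t_0=-i$ and $M$ a larger multiple of $k^2$. Integration against $\mu$ gives $F_*\in\mathcal F(3k,e^{Ck^2})$ with $|F_*(Y)-\tau(0)|\leqslant2e^{-4k}$.

Finally let $F=F_*H$. Since $|H|\leqslant1$, (7), (10) and (11) bound its error by $4e^{-4k}\leqslant e^{-3k}$. ∎

### 3.3. *Enlarging the Range*

Replacing $F(Y)$ by $F(Y/q)^q$ multiplies the range by $q$, but it also accumulates the error. We remove the accumulated error by a telescoping product, in the spirit of multilevel Monte Carlo (Giles, 2008).

PROPOSITION 3. Let $T\geqslant1$. Suppose that for each $l\geqslant0$ there is $F_l\in\mathcal F(k,T)$ with $|F_l(Y)-e^{i\operatorname{tr}Y}|\leqslant3^{-l}/20$ for $\|Y\|\leqslant2^{-l}R$. Then for each integer $q\geqslant1$ there is $F\in\mathcal F(Cqk,(2T)^{Cq})$ with $|F(Y)-e^{i\operatorname{tr}Y}|\leqslant e^{-q}$ for $\|Y\|\leqslant qR$.

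*Proof.* Let $\|Y\|\leqslant qR$ and put

$$a_l=F_l\big(Y/(2^lq)\big),\qquad u_l=a_{l+1}^2\bar a_l-1,\qquad v_l=a_l\bar a_l-1.$$

Then $u_l,v_l\in\mathcal F(3k,2T^3)$. The phases cancel, so $|u_l|,|v_l|\leqslant3^{-l}/5$. Consider

$$\Phi(t)=\prod_{l\geqslant0}\Big(\frac{1+t^{l+1}u_l}{1+t^{l+1}v_l}\Big)^{2^lq}=\sum_{j\geqslant0}\Phi_jt^j.$$

Since $\sum_l2^l(4/3)^l3^{-l}<\infty$, this function is holomorphic and bounded by $e^{Cq}$ for $|t|\leqslant4/3$. Thus $|\Phi_j|\leqslant e^{Cq}(3/4)^j$. At $t=1$ the product telescopes:

$$a_0^q\,\Phi(1)=\lim_{l\to\infty}a_l^{2^lq}=e^{i\operatorname{tr}Y}.$$

Hence $F=a_0^q\sum_{j\leqslant J}\Phi_j$ has error at most $e^{-q}$ when $J$ is a large enough multiple of $q$.

Each $\Phi_j$ is a fixed polynomial of degree at most $j$ in finitely many $u_l,v_l$, so it is a formula of order $3kj$. Its mass is at most the coefficient of $t^j$ in $\prod_l(1-2T^3t^{l+1})^{-2^{l+1}q}$. At $t=1/(8T^3)$ this product is at most $e^{Cq}$. So $\Phi_j$ has mass at most $e^{Cq}(8T^3)^j$, and $F$ has the required order and mass. ∎

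*Proof of Theorem 2.* If $L\leqslant p$, take $k=\lceil p/L\rceil$, $q=L$, $R=\sqrt{k/10}$ and $F_l=G_k$. By (5), Proposition 3 applies with $T=1$. We have $qk\leqslant2p$ and $qR\geqslant\sqrt{pL/10}$, as required.

If $p<L\leqslant p^2$, take $k=\lceil L/p\rceil$, $q=\lceil p/k\rceil$ and $R=ck^{3/2}$. Then

$$p\leqslant qk\leqslant2p,\qquad qk^2\leqslant4L,\qquad qR\geqslant c\sqrt{pL}.$$

Let $F_0$ be the formula of Proposition 2. If $q\leqslant k$, then $k\geqslant\sqrt p$, and $F_0(Y/q)^q$ has error at most $(1+e^{-3k})^k-1\leqslant e^{-k}$.

If $q>k$, then $q\geqslant\sqrt p$. We use Proposition 3 with $F_l=F_0$ for $l\leqslant k$ and $F_l=G_k$ for $l>k$. Its hypothesis holds for $l\leqslant k$ because $e^{-3k}\leqslant3^{-k}/20$. For $l>k$, (5) bounds the error by $4^{-l}c^2k^2/2$. This is at most $3^{-l}/20$ for small $c$, since $k^2(3/4)^k$ is bounded.

In both cases the order is at most $Cqk$ and the mass is at most $e^{Cqk^2}$. ∎

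## 4. Questions about Width

We use two groups of classical results. Let $e_\Omega(g)$ denote the error of best uniform approximation of $g$ on $[-1/2,1/2]$ by polynomials of degree at most $\Omega$.

**Theorem 3** (Jackson, see Cheney, 1966; Bernstein, 1914).

(a) *If $g$ is 1-Lipschitz with period 4 and $\Omega>0$, then $g$ is within $C/\Omega$ of a trigonometric polynomial of period 4 with frequencies in $[-\Omega,\Omega]$. Its Fourier coefficients can be taken no larger in modulus than those of $g$.*

(b) *For integers $j\geqslant1$ and $\Omega\geqslant2j$, and $g\in C^j[-1/2,1/2]$, we have $e_\Omega(g)\leqslant(2/\Omega)^j\sup|g^{(j)}|$.*

(c) *For $\Omega\geqslant1$ we have $e_\Omega(\sigma)\geqslant c/\Omega$.*

**Theorem 4** (symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). *Let $A$ be a random matrix and $\phi$ a random 1-Lipschitz function with $\phi(0)=0$. For independent copies $(A_j,\phi_j)$ of the pair $(A,\phi)$,*

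$$\mathbb E\sup_{X\in K}\Big|\frac1M\sum_{j=1}^M\phi_j(\langle A_j,X\rangle)-\mathbb E\phi(\langle A,X\rangle)\Big|\leqslant4\sqrt{\mathbb E\|A\|^2/M}.$$

### 4.1. *Sufficient Width*

*Proof of the upper bound in Theorem 1.* Fix integers $1\leqslant p\leqslant n$ and $1\leqslant L\leqslant p^2$, and let $\nu$ be the measure of the formula in Theorem 2. Given $\|W\|\leqslant1$, write $W=W'+W''$, where $W'$ keeps the $p$ largest singular values. The operator norm of $W''$ is at most $p^{-1/2}$. For $X\in K$ the symmetric part $Y$ of $W''^TX$ therefore satisfies

$$\operatorname{tr}Y=\langle W'',X\rangle,\qquad\|Y\|\leqslant p^{-1/2}.\tag{12}$$

With independent standard Gaussian vectors $\xi_j,\xi_j'\in\mathbb R^n$, define

$$A_s=W'+\sum_j\frac{s_j}2\,W''(\xi_j\xi_j^T+\xi_j'\xi_j'^T).$$

This matrix has rank at most $C_0p$ for an absolute $C_0$. Since $\mathbb E\|W''\xi\xi^T\|^2=(n+2)\|W''\|^2$, we also have $\mathbb E\|A_s\|^2\leqslant Cp^2n$. Put $\Omega=cp\sqrt L$ and $\delta=e^{-\min(L,\sqrt p)}$. By (4), (12) and Theorem 2,

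$$\Big|e^{i\omega\langle W,X\rangle}-\int\mathbb Ee^{i\omega\langle A_s,X\rangle}\,d\nu(s)\Big|\leqslant\delta\qquad(|\omega|\leqslant\Omega,\ X\in K).\tag{13}$$

Now let $f\in\mathcal B$. Extend each $g_j$ from $[-1,1]$ by reflection to a 1-Lipschitz function of period 4. By Parseval's identity for $g_j'$ and the Cauchy–Schwarz inequality, its Fourier coefficients have absolute sum at most $C$. Apply Theorem 3(a), use (13) for each frequency, and take real parts. We find that on $K$ the function $f$ is within $C/\Omega+C\delta$ of

$$T\,\mathbb E\cos(\langle A,X\rangle+\beta).$$

Here $1\leqslant T\leqslant e^{CL}$, and $(A,\beta)$ is a random pair with $\operatorname{rank}A\leqslant C_0p$ and $\mathbb E\|A\|^2\leqslant\kappa^2$, where $\kappa=Cn^4$.

Apply Theorem 4 with $\phi(t)=\cos(t+\beta)-\cos\beta$ and $M=\lceil(T\kappa n^2)^2\rceil$. By Markov's inequality, some sample has $\sum\|A_j\|\leqslant3M\kappa$ and adds an error of at most $12n^{-2}$. Interpolate each $\phi_j$ piecewise linearly on $[-\|A_j\|,\|A_j\|]$ with mesh at most $1/(Tn^2)$. This takes at most $3+2Tn^2\|A_j\|$ neurons, whose weight matrices are multiples of $A_j$. The interpolation adds a total error of at most $n^{-2}$. One more neuron supplies the constant $T\,\mathbb E\cos\beta$.

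We have built a network of rank at most $C_0p$ and width at most $(ne^L)^{C_1}$, with $C_1$ absolute. Its error is at most $C(1/\Omega+\delta+n^{-2})$. Take

$$p=\lfloor r/C_0\rfloor,\qquad L=\min\big(p^2,\lfloor\log N/(2C_1)\rfloor\big).$$

If $N\geqslant n^{8C_1}$, the width is at most $N$, and $\delta\leqslant n^{-2}+e^{-\sqrt p}\leqslant C/r^2$. This gives the upper bound for $r\geqslant C_0$. For $r<C_0$ the zero network suffices, because $|f|\leqslant1$ on $K$. ∎

### 4.2. *Necessary Width*

A polynomial that vanishes on all weight matrices gives a differential equation satisfied by the network. Daniušis and Vaitkus (2008) used a determinant as the vanishing polynomial, and Childs (2026) used it quantitatively for quantum trace estimation. A determinant cannot detect the number of neurons. We choose instead a polynomial adapted to the given network, using the low rank of tensor powers. Zhu and Ren (2026) use a related rank test for sums of ridge functions. The threshold $r^2$ also occurs in quantum rank testing (O'Donnell and Wright, 2015).

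We first need a compactly supported density whose derivatives behave like those of a Gaussian. For a real polynomial $q=\sum q_\alpha x^\alpha$ put $\|q\|_*^2=\sum\alpha!\,q_\alpha^2$. For homogeneous polynomials of equal degree the corresponding inner product is $q(\partial)\tilde q$. The Laplacian $\Delta$ is adjoint to multiplication by $|x|^2$.

PROPOSITION 4. Let $D\geqslant2$, and let $\rho$ be the probability density on $\mathbb R^D$ proportional to $(1-4|x|^2)_+^{2D}$. If $q$ is homogeneous of degree $j\leqslant D$, then

$$\int|q(\partial)\rho|\leqslant(32D)^{j/2}\|q\|_*.$$

*Proof.* Put $w_b=(1-|x|^2)_+^b$ and $a=2D$. By dilation it is enough to prove the bound $(8D)^{j/2}\|q\|_*$ for $w_a/\int w_a$. Hobson's formula, which follows by expanding $F(|x+\zeta|^2)$ in $\zeta$, reads

$$q(\partial)F(|x|^2)=\sum_l\frac{2^{j-2l}}{l!}F^{(j-l)}(|x|^2)\,\Delta^lq(x).$$

Hence $q(\partial)w_a=Rw_{a-j}$, where $R$ is a polynomial of degree at most $j$. Its part of degree $j$ is

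$$(-1)^j\sum_l\frac{2^{j-2l}}{l!}\,\frac{a!}{(a-j+l)!}\,|x|^{2l}\Delta^lq.$$

Decomposition into harmonic polynomials shows that, in degree $v$, the operator $|x|^2\Delta$ has the eigenvalues $2l(2v-2l+D-2)\leqslant v(v+D)$, $0\leqslant l\leqslant v/2$. Thus $\|\Delta^lq\|_*^2\leqslant(2jD)^l\|q\|_*^2$. Integration by parts gives

$$\frac{\int R^2w_{a-j}}{\int w_a}=(-1)^jq(\partial)R\leqslant(2a)^j\sum_l\frac{\|\Delta^lq\|_*^2}{(4a)^l\,l!}\leqslant(4D)^je^{j/4}\|q\|_*^2.$$

Also $\int w_{b-1}/\int w_b=1+D/(2b)\leqslant3/2$ for $b\geqslant D$, so $\int w_{a-j}\leqslant(3/2)^j\int w_a$. The Cauchy–Schwarz inequality and $6e^{1/4}<8$ complete the proof. ∎

The next theorem covers more than model (1). Each summand may be any continuous function of $r$ linear combinations of the rows of $X$, for example a deep network.

**Theorem 5.** *Let $d=16r\leqslant n$, and let $W$ be defined by $\langle W,X\rangle=d^{-1/2}(X_{11}+\dots+X_{dd})$. Let*

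$$G(X)=\sum_{l=1}^N\phi_l(U_l^TX),$$

*where $U_l\in\mathbb R^{m\times r}$ and the $\phi_l\colon\mathbb R^{r\times n}\to\mathbb R$ are continuous. Put $k=\min(\lceil\log_2(2N)\rceil,dr)$ and $\Omega=\lceil12d\sqrt k\rceil$. Then for every continuous $g$,*

$$\sup_{X\in K}|g(\langle W,X\rangle)-G(X)|\geqslant\tfrac12e_\Omega(g).$$

*Proof.* Restricting $X$ to its upper left block, we may assume $m=n=d$. By the Weierstrass theorem we may assume that the $\phi_l$ are polynomials. Denote the supremum by $\epsilon$.

Let $P$ be the orthogonal projection in $(\mathbb R^d)^{\otimes k}$ onto the sum of the ranges of the matrices $U_l^{\otimes k}$. We claim that

$$\operatorname{rank}P\leqslant(4r)^k.\tag{14}$$

Each range has dimension at most $r^k$, so this is clear if $N\leqslant2^k$. Otherwise $k=dr$. The entries of $U^{\otimes k}$ are monomials of degree $k$ in $dr$ variables, so the matrices $U_l^{\otimes k}$ span a space of dimension at most $\binom{k+dr-1}k\leqslant4^k$. A basis chosen among them has the same sum of ranges. This proves (14).

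Define $q(\Xi)=d^{-k/2}\operatorname{tr}(P\,\Xi^{\otimes k})$ for $\Xi\in\mathbb R^{d\times d}$. If $\Xi=U_lV$ with $V\in\mathbb R^{r\times d}$, then $P\,\Xi^{\otimes k}=\Xi^{\otimes k}$, and so $q(\Xi)=\langle W,\Xi\rangle^k$. By the chain rule every summand of $G$, and hence $G$ itself, satisfies

$$\langle W,\partial\rangle^kG=q(\partial)G.\tag{15}$$

Write $q(\Xi)=\langle\mathbf T,\Xi^{\otimes k}\rangle$, where $\mathbf T$ is a symmetric tensor of order $k$ over $\mathbb R^{d\times d}$. Symmetrization does not increase the Euclidean norm, so (14) gives $\|\mathbf T\|\leqslant(4r/d)^{k/2}=2^{-k}$. For $Z\perp W$,

$$q(tW+Z)=\sum_{j=0}^k\binom kjt^{k-j}q_j(Z),\qquad q_j(Z)=\langle\mathbf T,W^{\otimes(k-j)}\otimes Z^{\otimes j}\rangle.$$

Since $\|W\|=1$, we have $\|q_j\|_*\leqslant\sqrt{j!}\,2^{-k}$.

Let $\rho$ be the density of Proposition 4 on $W^\perp$, a space of dimension $d^2-1\geqslant k$. For $|t|\leqslant1/2$ and $1\leqslant j\leqslant k$ put

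$$y(t)=\int G(tW+Z)\rho(Z)\,dZ,\qquad y_j(t)=(-1)^j\int G(tW+Z)\,q_j(\partial)\rho(Z)\,dZ.$$

Only points of $K$ occur in these integrals, so $|y-g|\leqslant\epsilon$. Since $\int q_j(\partial)\rho=0$, we may subtract $g(t)$ from $G$ in the second integral. Proposition 4 then gives

$$|y_j|\leqslant\epsilon\,(32d^2k)^{j/2}\,2^{-k}\leqslant\epsilon\,(\Omega/2)^j\,2^{-k}.$$

Multiply (15) by $\rho$ and integrate by parts in $Z$. We obtain

$$(1-q_0)\,y^{(k)}=\sum_{j=1}^k\binom kj\,y_j^{(k-j)}.$$

So, up to a polynomial of degree less than $k$, the function $(1-q_0)y$ is the sum over $j$ of $\binom kj$ times a $j$-fold antiderivative of $y_j$. Since $\Omega\geqslant2k$, Theorem 3(b) yields

$$(1-q_0)\,e_\Omega(y)\leqslant\epsilon\,2^{-k}\sum_{j=1}^k\binom kj=\epsilon\,(1-2^{-k}).$$

As $|q_0|\leqslant2^{-k}$, we get $e_\Omega(y)\leqslant\epsilon$, and therefore $e_\Omega(g)\leqslant2\epsilon$. ∎

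*Proof of the lower bound in Theorem 1.* Every network (1) has the form required in Theorem 5, and $\sigma(\langle W,X\rangle)\in\mathcal B$. For $N\geqslant2$ we have $\Omega\leqslant C\min(r\sqrt{\log N},\,r^2)$. Apply Theorem 3(c). ∎

## 5. Comparison of the Models

For larger ranks, direct sampling gives much smaller networks. The construction is the trace estimator of Hutchinson (1989), with the large singular values removed in the manner of Meyer *et al.* (2021).

PROPOSITION 5. Let $f(X)=\sum_ja_j\sigma(\langle W_j,X\rangle+b_j)$, where $\sum|a_j|\leqslant1$ and $\|W_j\|\leqslant1$. For $2\leqslant r\leqslant n$ and $N\geqslant2$, some $\hat y\in\mathcal M(r,N)$ satisfies

$$\sup_K|f-\hat y|\leqslant C/r+C\sqrt{n/(rN)}.$$

*Proof.* Let $p=\lfloor r/2\rfloor$. Choose $W=W_j$ with probability $|a_j|$, and use the zero function with the remaining probability. Split $W$ as in (12) and put $A=W'+p^{-1}W''\sum_{l\leqslant p}\xi_l\xi_l^T$. Then $\operatorname{rank}A\leqslant r$ and $\mathbb E\|A\|^2\leqslant1+(n+1)/p$.

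Given $j$, the variable $\langle A,X\rangle$ has mean $\langle W,X\rangle$ and variance $2\|Y\|^2/p\leqslant2/p^2$. With $\phi(t)=\operatorname{sign}(a_j)(\sigma(t+b_j)-\sigma(b_j))$, the function $\mathbb E\phi(\langle A,X\rangle)$ is therefore within $\sqrt2/p$ of $f(X)-f(0)$. Apply Theorem 4 with $M=N-1$, and use one neuron for $f(0)$. ∎

Table A collects the consequences of Theorem 1 and Proposition 5.

**Table A.** The least width $N$ that gives a small error $\epsilon$ for all perceptrons of Proposition 5 ($r\leqslant n/16$)

| Rank | Width |
|---|---|
| $r\leqslant c/\sqrt\epsilon$ | no width suffices |
| $C/\sqrt\epsilon\leqslant r\leqslant c/\epsilon$ | $e^{c/(r\epsilon)^2}\leqslant N\leqslant n^Ce^{C/(r\epsilon)^2}$ |
| $r\geqslant C/\epsilon$ | $N\leqslant Cn/(r\epsilon^2)$ |

In the last row the network has $O(mn/\epsilon^2)$ weights. Barron's bound gives the same order for an ordinary perceptron, so at this rank the matrix model matches the classical guarantee.

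The obstruction in the first two rows disappears with a second hidden layer. The identity $X_{jj}=\sigma(X_{jj})-\sigma(-X_{jj})$ computes the hard target $\sigma(\langle W,X\rangle)$ exactly, with $32r$ rank-one neurons followed by one further neuron. Theorem 1 thus measures the gap between one and two hidden layers that Daniušis and Vaitkus found qualitatively.

We have not determined the exact order of $E(r,N)$ for $N<n^C$ or for $n/16<r<n$. The corresponding problem for tensors of order three and higher also remains open.
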